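# The Cross-Validated Nonnegative Garrote: Oracle Accuracy in Spline ANOVA Models and a Sharp Fold Threshold in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (2007) showed that the nonnegative garrote can select the components of a functional ANOVA model consistently. His theorem needs a suitably chosen penalty and gives a slower rate than that of the initial estimate. We remove both limitations for smoothing spline initial estimates whose components have comparable degrees of freedom, of order $m\to\infty$. For a fixed model with a design density bounded away from zero and infinity, ordinary cross-validation with a fixed number $K$ of folds selects the true components with probability tending to one. It also attains the error of the spline fitted to the true model, including the constant. For Gaussian additive models with uniform marginals and weakly dependent covariates, the number of redundant covariates may be $o(n/(m\log n))$. For fixed additive models with a Lipschitz design density and $m^3=o(n)$, selection is consistent if and only if $K=o(\sqrt m)$. We also find the limiting probability of correct selection beyond this threshold when the redundant components have equal degrees of freedom.

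## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ and

$$Y=\mu+\sum_{j\in\mathcal J}f_j(X)+\epsilon. \tag{1}$$

Here $\mathcal J$ is a family of nonempty subsets of $\{1,\dots,p\}$. The component $f_j$ depends on the coordinates in $j$ and integrates to zero in each of them. Singletons give main effects and larger sets give interactions (Wahba, 1990). The error is independent of $X$, with mean zero and variance $\sigma^2>0$. We wish to estimate the components and to identify $S=\{j:f_j\ne0\}$. Both $S$ and $N=\mathcal J\setminus S$ are assumed nonempty.

Extending Breiman (1995), Yuan (2007) proposed multiplying initial estimates of the components by nonnegative factors, chosen under a penalty $\lambda$. His Theorem 2 states that if the initial rate is $\delta_n$, then any $\lambda\to0$ with $\lambda/\delta_n\to\infty$ gives consistent selection and the rate $\lambda$. He asked whether the slower rate is unavoidable, and suggested refitting as a remedy. His examples choose $\lambda$ by five-fold cross-validation, which the theorem does not cover.

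The garrote for additive models was studied further by Cantoni, Flemming and Ronchetti (2011) and Antoniadis, Gijbels and Verhasselt (2012). For other penalties, consistent selection together with the optimal rate was obtained by Xue (2009), Huang, Horowitz and Wei (2010) and Storlie, Bondell, Reich and Zhang (2011). Their selection theorems take the penalty from a sequence satisfying rate conditions. Thresholding an estimate whose rate is known achieves the same goal (Park, Kim and Kim, 2026). Huang et al. (2010) allow $p>n$, and Wahl (2014) also allows weak components. We do not treat those regimes.

For selection by cross-validation, the classical results are negative. With a fixed splitting ratio it is inconsistent in linear regression (Shao, 1993; Zhang, 1993), and tuning the lasso for prediction is in general inconsistent as well (Leng, Lin and Wahba, 2006). Known remedies include using almost all the data for validation (Feng and Yu, 2019) and switching to BIC (Wang, Li and Tsai, 2007). Huang, Breheny and Ma (2012, Section 6.1) noted the absence of theory for $K$-fold cross-validation in group selection. Homrighausen and McDonald (2017) later proved risk consistency. The closest positive result is due to Yang (2007), who showed that a fixed splitting ratio can identify the better of two nonparametric procedures. It does not apply to a solution path, which has arbitrarily close candidates with different supports.

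We prove that the garrote tuned by ordinary $K$-fold cross-validation selects consistently at no first-order cost in estimation, without refitting. This holds for smoothing spline initial estimates with comparable degrees of freedom, under the design conditions of Section 4 (Theorems 1 and 2). Under a further regularity condition, we determine exactly which numbers of folds give consistency, from two folds to leave-one-out (Theorem 3). To our knowledge, neither the consistency nor the threshold was known.

Section 2 defines the procedure and Section 3 examines its path. The main results are in Section 4, followed by examples and discussion. All proofs are in the appendix.

## 2 Method

Fix an integer $r\ge1$. Let $\bar H$ be the space of functions in the Sobolev space $W_2^r[0,1]$ that integrate to zero, with a Hilbert norm equivalent to the Sobolev norm. We assume $f_j\in\mathcal H_j=\bigotimes_{i\in j}\bar H$ and write $J_j$ for the squared norm of $\mathcal H_j$. Let $P_n$ denote the sample average, and let $\|\cdot\|$ and $\|\cdot\|_n$ be the population and empirical $L_2$ norms.

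The smoothing spline $(\tilde\mu,(\tilde f_j))$ minimizes

$$P_n\Big(Y-g_0-\sum_jg_j\Big)^2+\sum_j\tau_jJ_j(g_j),\qquad g_0\in\mathbb R,\ g_j\in\mathcal H_j. \tag{2}$$

The garrote factors $d(\lambda)$ minimize

$$\frac12P_n\Big(Y-\tilde\mu-\sum_jd_j\tilde f_j\Big)^2+\lambda\sum_jd_j,\qquad d_j\ge0. \tag{3}$$

Put $\hat f_j(\lambda)=d_j(\lambda)\tilde f_j$ and $\hat S(\lambda)=\{j:d_j(\lambda)>0\}$.

To choose $\lambda$, split the sample into $K\ge2$ folds $I_1,\dots,I_K$ of equal size, independently of the data. For each $k$, solve both (2) and (3) without $I_k$. The same $\tau_j$ and $\lambda$ are used, and $P_n$ becomes the average over the remaining observations. Let $\hat\lambda$ be any minimizer over $\lambda\ge0$ of

$$\sum_{k=1}^K\sum_{i\in I_k}\Big(Y_i-\tilde\mu^k-\sum_jd_j^k(\lambda)\tilde f_j^k(X_i)\Big)^2. \tag{4}$$

The final estimates are $\hat f_j=\hat f_j(\hat\lambda)$ and $\hat S=\hat S(\hat\lambda)$, computed from the full sample.

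Under our conditions, all the programs (3) are strictly convex with probability tending to one. Then (4) is continuous and eventually constant, so $\hat\lambda$ exists.

## 3 The Solution Path

An elementary refinement of the argument of Yuan (2007) shows that the loss of rate is not a feature of the path. The initial estimate may be arbitrary here. We assume its rate in both norms, since (3) involves only empirical quantities.

**Proposition 1.** *Let the model be fixed, with $f_j$, $j\in S$, linearly independent in $L_2(P_X)$. Suppose that $n^{-1/2}\le\delta_n\to0$ and*

$$|\tilde\mu-\mu|+\max_j\big(\|\tilde f_j-f_j\|+\|\tilde f_j-f_j\|_n\big)=O_p(\delta_n).$$

*There are a constant $c>0$ and a random $\lambda_*=O_p(\delta_n)$ such that, with probability tending to one, $\hat S(\lambda)=S$ for all $\lambda\in[\lambda_*,c]$. Moreover, $\max_j\|\hat f_j(\lambda_*)-f_j\|=O_p(\delta_n)$.*

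The value $\lambda_*$ depends on $S$, so the real problem is to find such a point from the data. Informally, cross-validation succeeds for the following reason. A redundant spline component with $\nu$ degrees of freedom leaves the full-sample path near $\lambda=\sigma^2\nu/n$. On a training sample it leaves near $\{K/(K-1)\}\sigma^2\nu/n$. Cross-validation does not go appreciably below this second value, because doing so adds noise to the fit. The relative gap between the two values is $1/(K-1)$, while the relative fluctuations are of order $\nu^{-1/2}$.

That $K$-fold cross-validation overpenalizes is well known (Burman, 1989; Arlot, 2008). Here the effect is large enough to give exact selection.

## 4 Asymptotic Properties

Equip $\mathcal H_j$ with the inner product $\langle g,h\rangle=E(gh)+\tau_jJ_j(g,h)$. The population smoother $D_j$ is defined by $\langle g,D_jh\rangle=E(gh)$. Its two usual measures of degrees of freedom are

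$$\nu_j=\operatorname{tr}D_j,\qquad \omega_j^2=\operatorname{tr}D_j^2 .$$

We use two conditions.

**(A)** The model (1) does not depend on $n$, $E\epsilon^4<\infty$, and $X$ has a density $\pi$ bounded away from zero and infinity.

**(B)** For some $m\to\infty$ with $m^2=o(n)$, and for all $j$,
$$\tau_j=O(m/n),\qquad \tau_j^{-1/(2r)}\{\log(1/\tau_j)\}^{|j|-1}\asymp m .$$

The first part of (B) excludes oversmoothing. The second gives $\nu_j\asymp\omega_j^2\asymp m$. With $b=\max_j|j|$, condition (B) holds for

$$m=\{n(\log n)^{2r(b-1)}\}^{1/(2r+1)},\qquad \tau_j\asymp\{(\log n)^{|j|-1}/m\}^{2r}. \tag{5}$$

For this choice, $m/n$ is the optimal squared-error rate of Lin (2000).

Let $f_j^{\rm or}$ be the oracle estimate, obtained by solving (2) with $g_j=0$ for $j\in N$. We say that the garrote has *oracle accuracy* if

$$\max_{j\in\mathcal J}\|\hat f_j-f_j^{\rm or}\|^2=o_p(m/n),\qquad \frac{n\|\hat f_j-f_j\|^2}{\sigma^2\omega_j^2}\to_p1\quad(j\in S). \tag{6}$$

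In particular, for each nonzero component, the ratio of its error to that of the oracle tends to one.

**Theorem 1.** *Under (A) and (B), for every fixed $K\ge2$, $P(\hat S=S)\to1$ and (6) holds. This remains true for data-dependent smoothing parameters $\hat\tau_j$ with $\log(\hat\tau_j/\tau_j)=O_p(1)$, used in every fold. In that case $f_j^{\rm or}$ and $\omega_j$ are evaluated at $\hat\tau$.*

The next theorem allows many redundant covariates.

**Theorem 2.** *Consider additive models with $p=p_n$ covariates, fixed nonzero components, and $N(0,\sigma^2)$ errors. Use a common smoothing parameter satisfying (B). Suppose that the covariates have uniform marginals and bivariate densities $\pi_{jl}$, and that*

$$\Big\|\sum_jg_j\Big\|^2\asymp\sum_j\|g_j\|^2\quad\text{uniformly in }n\text{ and }g_j\in\mathcal H_j, \tag{7}$$

$$\max_j\sum_{l\ne j}\int(\pi_{jl}-1)^2=o(m),\qquad pm\log n=o(n).$$

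*Then, for every fixed $K\ge2$, $P(\hat S=S)\to1$ and (6) holds.*

To let $K$ grow, we need one more condition.

**(C)** We have $m^3=o(n)$. In addition, either the model is additive and $\pi$ is Lipschitz, or $\mathcal J$ is arbitrary and $X$ is uniform.

The choice (5) satisfies $m^3=o(n)$ whenever $r\ge2$.

**Theorem 3.** *Assume (A), (B) and (C), with deterministic $\tau_j$. Let $K=K_n\in[2,n]$ divide $n$.*

*(a) $P(S\subseteq\hat S)\to1$, and (6) holds.*

*(b) $P(\hat S=S)\to1$ if and only if $K/\sqrt m\to0$.*

*(c) Suppose that the $q=|N|$ redundant components have common values $\nu,\omega$ of $\nu_j,\omega_j$, and that $\nu/\{(K-1)\omega\}\to c\in[0,\infty)$. Let $W_1,\dots,W_q$ be independent $N(0,2)$ variables, and let $T$ be the smallest minimizer of*

$$\Lambda(t)=\sum_{j=1}^q(t^2-W_j^2+4)\,1(W_j>t),\qquad t\in\mathbb R.$$

*Then $P(\hat S=S)\to P(T+c\ge\max_jW_j)$. For $q=1$, this limit is $\Phi(\max(2,c)/\sqrt2)$.*

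Thus the number of folds does not affect first-order accuracy, but it decides whether selection is consistent.

## 5 Examples

### 5.1 Additive cubic splines

Take $r=2$ and $\tau_j\asymp n^{-4/5}$, so that $m\asymp n^{1/5}$. Under (A), five-fold cross-validation selects consistently with squared error of order $n^{-4/5}$. Yuan's bound exceeds this order by a diverging factor.

If $\pi$ is also Lipschitz, selection is consistent exactly when $K=o(n^{1/10})$. With one redundant covariate, Theorem 3(c) gives the following limits.

| $c$ | $[0,2]$ | $3$ | $4$ |
|---|---|---|---|
| $\lim P(\hat S=S)$ | 0.921 | 0.983 | 0.998 |

Leave-one-out corresponds to $c=0$. Since $\sqrt m$ grows slowly, these limits may require large samples.

Theorem 2 permits $p=o(n^{4/5}/\log n)$. Its design conditions hold, for example, for independent blocks of bounded size whose copula densities are uniformly bounded away from zero and infinity.

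### 5.2 Two-way interactions

Take $r=b=2$ and $m=(n\log^4n)^{1/5}$. Use $\tau_j\asymp m^{-4}$ for main effects and $\tau_j\asymp(\log n/m)^4$ for interactions. Theorem 1 gives consistent selection and squared error of order $(\log n/n)^{4/5}$ for every design satisfying (A). The density need not be continuous.

## 6 Conclusion

For spline initial estimates satisfying our conditions, the garrote needs neither a theoretically chosen penalty nor a refit. Cross-validation with fixed $K$ gives both the true model and oracle accuracy. Under (C), the boundary for selection is $K\asymp\sqrt m$.

The results keep the nonzero components fixed and are not uniform over vanishing signals. Smoothing parameters chosen by generalized cross-validation are covered only when they have the orders required in Theorem 1.

## Appendix

### A.1 Proof of Proposition 1

Let $\rho=Y-\tilde\mu-\sum_S\tilde f_j$, $\gamma=(P_n\tilde f_j\rho)_{j\in S}$ and $G=(P_n\tilde f_j\tilde f_l)_{j,l\in S}$. Since $P_nf_j\epsilon=O_p(n^{-1/2})$, the Cauchy–Schwarz inequality gives $\gamma=O_p(\delta_n)$. Also, $G$ converges in probability to the positive definite matrix $\Gamma_S=(Ef_jf_l)_{j,l\in S}$.

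Set $d_N=0$ and $d_S=\mathbf 1+G^{-1}(\gamma-\lambda\mathbf 1)$. For small $c$, with probability tending to one, all entries of $d_S$ lie in $[1/2,3/2]$ for every $\lambda\le c$. The residual then has empirical norm at most $L=\|\rho\|_n+\sum_S\|\tilde f_j\|_n=O_p(1)$.

Put $\lambda_*=\delta_n+L\max_N\|\tilde f_j\|_n$. For $\lambda\in[\lambda_*,c]$, the Karush–Kuhn–Tucker (KKT) conditions hold, with strict inequalities on $N$. All minimizers have the same residual, so this $d$ is the only one. Finally, $d_S(\lambda_*)-\mathbf 1=O_p(\delta_n)$. ∎

### A.2 Preliminaries

Rescale so that $\sigma=1$. We use the standard Hilbert space formulation of smoothing splines (see Shang and Cheng, 2013). Let $\mathbb H=\mathbb R\oplus\bigoplus_j\mathcal H_j$, with the inner products of Section 4 and norm $|\cdot|$. The intercept is block $0$, and $f=(\mu,(f_j))$. Let $\Pi_j$ be the projection on block $j$, and put $\Pi=\Pi_0+\sum_S\Pi_j$.

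Define $\psi(x)\in\mathbb H$ by $\langle g,\psi(x)\rangle=g_0+\sum_jg_j(x)$, and set

$$C=E\,\psi\otimes\psi,\quad D=\operatorname{diag}(1,(D_j)),\quad R=C-D,\quad A=I+R,\quad \beta=\sqrt n(I-D)f .$$

Then $0\le D\le I$, the diagonal blocks of $R$ vanish, and $\beta=\Pi\beta$. For operators, $\|\cdot\|$ is the operator norm.

**Lemma 1.** *Under (A) and (B):*

*(i) $\|C\|+\|A^{-1}\|=O(1)$, $\sup_x|\psi(x)|^2=O(m)$, and $\nu_j\asymp\omega_j^2\asymp m$.*

*(ii) $\|R\|_{HS}^2+|\beta|^2=o(m)$.*

*(iii) If (C) also holds, then $\|R\|_{HS}=O(1)$ and $|R\beta|=o(1)$.*

*Proof.* (i) The components, including the constant, are orthogonal under Lebesgue measure. Hence (7) holds with the constant included. This means $C\asymp D$, and so $A=C+I-D\asymp I$.

There is a uniformly bounded orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L_2[0,1]$ in which the squared Sobolev norm of $\sum_{l\ge1} a_l\phi_l$ is equivalent to $\sum l^{2r}a_l^2$ (Shang and Cheng, 2013, Proposition 2.2, with constant weights). For $\alpha\in\{1,2,\dots\}^j$, put

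$$\phi_\alpha=\prod_{i\in j}\phi_{\alpha_i}(x_i),\qquad \gamma_{j\alpha}=\Big(1+\tau_j\prod_i\alpha_i^{2r}\Big)^{-1}.$$

The functions $\gamma_{j\alpha}^{1/2}\phi_\alpha$ form a Riesz basis of block $j$, with constants independent of $n$. Therefore $|\Pi_j\psi|^2\lesssim\sum_\alpha\gamma_{j\alpha}$, $\nu_j\asymp\sum_\alpha\gamma_{j\alpha}$ and $\omega_j^2\asymp\sum_\alpha\gamma_{j\alpha}^2$. The number of $\alpha$ with $\prod\alpha_i\le x$ is of order $x(\log x)^{|j|-1}$, so both sums are of order $m$.

(ii) Take distinct blocks $j,l$ with $|j|\ge|l|$, regarding the intercept as the empty set. Then

$$\|\Pi_jR\Pi_l\|_{HS}^2\lesssim \mathcal T(\pi)^2:=\sum_{\alpha,\alpha'}\gamma_{j\alpha}\Big(\int\phi_\alpha\phi_{\alpha'}\pi\Big)^2 ,$$

where $\alpha'$ runs over block $l$. The map $\mathcal T$ is a seminorm on $L_2$, and Bessel's inequality gives $\mathcal T(\chi)^2\lesssim m\int\chi^2$.

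Choose $i\in j\setminus l$. If $\chi=\chi_1(x_i)\chi_2(x_{-i})$, apply Bessel's inequality first in $\alpha'$ and then in $\alpha_i$. This gives $\mathcal T(\chi)^2\lesssim\sum_{\alpha:\alpha_i=1}\gamma_{j\alpha}=o(m)$. Such products span a dense subspace of $L_2$, so $\mathcal T(\pi)^2=o(m)$.

Next, $\langle\beta_j,g\rangle=\sqrt n\tau_jJ_j(f_j,g)$, and so

$$|\beta_j|\le\sqrt{n\tau_j}\,\sup\{J_j(f_j,g):J_j(g)\le1,\ \|g\|^2\le\tau_j\}.$$

The supremum tends to zero, because a $J_j$-bounded sequence that tends to zero in $L_2$ tends weakly to zero.

(iii) For uniform $X$ we have $R=0$. In the additive case, Bessel's inequality gives $\|R\|^2_{HS}\lesssim\int\pi^2$.

For $|g|\le1$, we have $\langle g,R\beta\rangle=\sum_{l\in S}E(\beta_l\chi_l)$, where $\chi_l=E(\sum_{j\ne l}g_j\mid X_l)$ and the inner sum includes $j=0$. Let $\pi_l$ be the marginal density. Since $\int\beta_l=0$, we may subtract a bounded multiple of $1/\pi_l$ from $\chi_l$ so that $\int\chi_l=0$. The resulting function has bounded supremum and Lipschitz norms.

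Extending it, mollifying at scale $1/m$ and centering gives $\chi^\circ\in\bar H$ with $\|\chi_l-\chi^\circ\|\lesssim1/m$ and $J_l(\chi^\circ)\lesssim m^{2r-2}$. Now

$$|E\beta_l\chi^\circ|=\sqrt n\,|\langle D_lf_l,(I-D_l)\chi^\circ\rangle|\le\sqrt n\,\tau_l\{J_l(f_l)J_l(\chi^\circ)\}^{1/2}.$$

As $\tau_l\asymp m^{-2r}$, it follows that $|E\beta_l\chi_l|\lesssim\sqrt{n\tau_l}/m\to0$. ∎

**Moments.** For a set $B$ of $\theta n$ observations, let $z_B=n^{-1/2}\sum_{i\in B}\epsilon_i\psi(X_i)$. Let $M$ be deterministic and self-adjoint with $\|M\|=O(1)$. Put $V_M=\operatorname{tr}\{(MC)^2\}\lesssim\min(m,\|M\|_{HS}^2)$. Expanding the sums gives

$$E\langle z_B,Mz_B\rangle=\theta\operatorname{tr}MC,\qquad \operatorname{Var}\langle z_B,Mz_B\rangle\lesssim\theta^2V_M+\theta m^2/n, \tag{8}$$

$$E\langle z_B,Mz_{B'}\rangle^2=\theta\theta'V_M,\qquad E\langle a,z_B\rangle^4\lesssim|a|^4(\theta^2+\theta m/n). \tag{9}$$

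Here $B'$ is disjoint from $B$ and has size $\theta'n$, and $a$ is deterministic.

**Rescaling the programs.** A superscript $k\ge1$ refers to the sample without $I_k$, and $k=0$ to the full sample. Put $\kappa=K/(K-1)$, $\kappa_0=1$, and $\kappa_k=\kappa$ for $k\ge1$. Define

$$\xi_k=z_{I_k},\qquad z^0=\sum_k\xi_k,\qquad z^k=\kappa(z^0-\xi_k),$$

$$\Xi_k=\frac1n\sum_{i\in I_k}\{\psi(X_i)\otimes\psi(X_i)-C\},\qquad\Delta^0=\sum_k\Xi_k,\qquad\Delta^k=\kappa(\Delta^0-\Xi_k).$$

The normal equations of (2) for $e^k=\sqrt n(\tilde f^k-f)$ are

$$(I+R+\Delta^k)e^k=z^k-\beta. \tag{10}$$

Introduce new regressors $h_j^k$, coefficients $u_j$ and penalties $\ell_j$ by

$$(h_j^k,u_j,\ell_j)=\begin{cases}(\tilde f_j^k,\ \sqrt n(d_j-1),\ \sqrt n\lambda),&j\in S,\\ (e_j^k/\omega_j,\ \omega_jd_j,\ n\lambda/\omega_j),&j\in N.\end{cases}$$

Program (3) becomes the minimization of

$$\tfrac12u'G^ku-u'(g^k-\ell)\quad\text{over }\mathcal U=\{u:u_S\ge-\sqrt n,\ u_N\ge0\}, \tag{11}$$

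where

$$G^k_{jl}=\langle h_j^k,(C+\Delta^k)h_l^k\rangle,\qquad g_j^k=\langle h_j^k,z^k-(C+\Delta^k)\Pi e^k\rangle .$$

Call the solution $u^k$ for $k\ge1$, and $\hat u$ for the full sample. Up to a term free of $\lambda$, criterion (4) equals

$$\mathcal C(\lambda)=\frac1K\sum_{k=1}^K\{(u^k)'H^ku^k-2(u^k)'v^k\},$$

where

$$H^k_{jl}=\langle h_j^k,(C+K\Xi_k)h_l^k\rangle,\qquad v_j^k=\langle h_j^k,K\xi_k-(C+K\Xi_k)\Pi e^k\rangle. \tag{12}$$

Finally, let $\nu=\max_N\nu_j$ and $\lambda_0=3\nu/n$.

### A.3 Proofs of Theorems 1 and 2

**Step 1: basic estimates.** We claim that, uniformly in $j$ and for each $k$ for which the terms are defined,

$$\begin{gathered}\|\Delta^k\|+\|\Xi_k\|=o_p(1),\qquad |e_j^k-z_j^k|+|R\Pi z^k|=o_p(\sqrt m),\qquad\langle z_j^k,\xi_k\rangle=o_p(m),\\ |z_j^k|^2=\kappa_k\nu_j+o_p(m),\qquad\|z_j^k\|^2=\kappa_k\omega_j^2+o_p(m).\end{gathered} \tag{13}$$

By (10),

$$e^k-z^k=-(R+\Delta^k)(A+\Delta^k)^{-1}z^k-(A+\Delta^k)^{-1}\beta. \tag{14}$$

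In Theorem 1, $E\|\Xi_k\|_{HS}^2\lesssim m^2/n$ and $E|Rz^k|^2+E|R\Pi z^k|^2\lesssim\|R\|_{HS}^2$. Thus (13) follows from Lemma 1, (8), (9) and (14).

In Theorem 2, the single-block bounds of Lemma 1 and the bound on $\beta$ remain valid. Assumption (7) bounds $\|C\|$ and $\|A^{-1}\|$. We also have $\sup|\psi|^2\lesssim pm$ and, by Bessel's inequality, $\max_j\|\Pi_jR\|_{HS}^2=o(m)$.

We use Theorem 3.1 of Rudelson and Vershynin (2007). If $|Z|\le L$ and $\|EZ\otimes Z\|\le1$, then $E\|(P_n-E)Z\otimes Z\|\le c_0L\sqrt{\log n/n}$ whenever this bound is below one. The constant $c_0$ is absolute, so the result extends to $\mathbb H$ by finite-dimensional approximation. It gives $\|\Xi_k\|=o_p(1)$.

The variable $\|\Pi_j\Xi_k\|_{HS}$ has mean $O(m\sqrt{p/n})$ and bounded differences $O(m\sqrt p/n)$. By McDiarmid's inequality, its maximum over $j$ is $O_p(m\sqrt{p\log n/n})=o_p(\sqrt m)$. By Hoeffding's inequality, $\operatorname{tr}\Pi_j\Xi_k$ and $\operatorname{tr}D_j\Xi_k$ are uniformly $o_p(m)$.

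Given the design, $z^k$ is Gaussian with covariance $\kappa_k(C+\Delta^k)$. A centered Gaussian vector with covariance $V$ has norm $(\operatorname{tr}V)^{1/2}+O(\sqrt{\|V\|\log n})$ with probability $1-O(n^{-2})$. Apply this to $z_j^k$, to $D_j^{1/2}z_j^k$, to $R\Pi z^k$, and to block $j$ of the first term in (14). Given the design and $z^k$, the variable $\langle z_j^k,\xi_k\rangle$ is centered Gaussian with variance $O_p(|z_j^k|^2)$. Condition (B) implies $\log n=o(m)$, so a union bound proves (13).

In both settings, (7) and (13) show that the eigenvalues of $G^k$ and $H^k$ lie in a fixed compact subset of $(0,\infty)$, with probability tending to one. Now substitute (13) into the definitions of $g^k$ and $v^k$. For $j\in N$, use $\Pi_jC\Pi=\Pi_jR\Pi$. For $j\in S$, use that bounded deterministic linear forms in $z^k$ and $\xi_k$ are $O_p(1)$. We obtain

$$\max_j|v_j^k|+\max_{j\in S}|g_j^k|+\max_{j\in N}|g_j^k-\kappa_k\nu_j/\omega_j|=o_p(\sqrt m). \tag{15}$$

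**Step 2: a sufficient condition for exact selection.** Suppose that $\lambda=o_p(1)$ and $n\lambda\ge(\kappa_k+\eta)\nu$ for a fixed $\eta>0$. Consider

$$u_N=0,\qquad u_S=(G_{SS}^k)^{-1}(g_S^k-\ell_S). \tag{16}$$

Then $u_S=o_p(\sqrt n)$, so the constraints on $S$ are inactive. Uniformly in $j\in N$,

$$g_j^k-\ell_j-G_{jS}^ku_S\le(\kappa_k\nu-n\lambda)/\omega_j+o_p(\sqrt m)+O_p(\sqrt n\lambda).$$

The first term on the right is negative and of order $n\lambda/\sqrt m$, so it dominates the others. Hence, with probability tending to one, (16) solves (11) and the selected set is $S$.

**Step 3: locating $\hat\lambda$.** Step 2 applies at $\lambda_0$ in every fold and gives $\mathcal C(\lambda_0)=o_p(m)$. From $\mathcal C(\hat\lambda)\le\mathcal C(\lambda_0)$ and (15), we get

$$\sum_k|u^k(\hat\lambda)|^2=o_p(|\mathcal J|m)=o_p(n).$$

The constraints on $S$ are therefore inactive, and their KKT equations give $\hat\lambda=o_p(1)$. The KKT inequalities on $N$ give

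$$\sum_{j\in N}(g_j^1-\ell_j)_+^2\le|G^1u^1|^2=o_p(|\mathcal J|m).$$

In Theorem 1, keep the term with $\nu_j=\nu$. In Theorem 2, all $\nu_j$ are equal and $|N|\asymp|\mathcal J|$, so keep the smallest term. In either case (15) yields

$$n\hat\lambda\ge\kappa\nu-o_p(m).$$

Since $\kappa>1$ is fixed, Step 2 with $k=0$ proves $P(\hat S=S)\to1$.

**Step 4: accuracy.** On $\{\hat\lambda>\lambda_0\}$, Step 2 gives $u_N^k=0$ in every fold. Comparing with $\mathcal C(\lambda_0)$ again gives $u_S^k=o_p(\sqrt m)$, and hence $\sqrt n\hat\lambda=o_p(\sqrt m)$. The last bound also holds on $\{\hat\lambda\le\lambda_0\}$.

Thus $\hat u_S=o_p(\sqrt m)$, and $\sqrt n(\hat f_j-f_j)=z_j^0+o_p(\sqrt m)$ for $j\in S$. The oracle has the same expansion, by (14) for the true submodel. Now (6) follows from (13).

**Step 5: random smoothing parameters.** Replace $\tau_j$ by $a_j\tau_j$, where $a$ ranges over a compact subset of $(0,\infty)^{\mathcal J}$. In the original inner product, with $a$ acting blockwise,

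$$e^k(a)=\{C+\Delta^k+a(I-D)\}^{-1}(z^k-a\beta),\qquad D_j(a)=\{D_j+a_j(I-D_j)\}^{-1}D_j .$$

So $e^k/\sqrt m$ and its oracle counterpart are Lipschitz in $a$ with constants $O_p(1)$. The same holds for $\nu_j/m$, $\omega_j^2/m$, $G^k$, $H^k$, $g^k/\sqrt m$ and $v^k/\sqrt m$.

Each fixed $a$ satisfies (B). By a finite net argument, the eigenvalue bounds and (15) hold uniformly in $a$. So do the relations $n\|\tilde f_j-f_j^{\rm or}\|^2=o_p(m)$ and $\|e_j^0\|^2=\omega_j^2+o_p(m)$ for $j\in S$. Steps 2–4 use no independence beyond these bounds, so they apply at $a_j=\hat\tau_j/\tau_j$. ∎

### A.4 Proof of Theorem 3

By Theorem 1 and a subsequence argument, we may assume that $K\to\infty$.

**Step 1: comparing the folds.** For a family $a=(a^0,\dots,a^K)$ of scalars, vectors or operators, put

$$[a]=\Big(\sum_{k=1}^K|a^k-a^0|^2\Big)^{1/2},\qquad\|a\|_*=|a^0|+[a],\qquad\bar a=\frac1K\sum_{k=1}^Ka^k .$$

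Then $\max_k|a^k|\le\|a\|_*$ and $|\bar a-a^0|\le[a]/\sqrt K$. The identity $a^kb^k-a^0b^0=(a^k-a^0)b^k+a^0(b^k-b^0)$ gives $\|ab\|_*\le\|a\|_*\|b\|_*$, also for inner products. We write $O_*$ and $o_*$ for stochastic orders in this norm.

Let $y^k=z^k-z^0=-\kappa(\xi_k-z^0/K)$, which has covariance $C/(K-1)$. For deterministic $M$ and $a$, second moments give

$$z=O_*(\sqrt m),\quad Mz=O_*(\|M\|_{HS}),\quad\langle a,z\rangle=O_*(|a|),\quad\Delta=O_*(m/\sqrt n)=o_*(m^{-1/2}).$$

A Neumann series in (10), together with Lemma 1(iii), now gives

$$e=A^{-1}z-\beta+o_*(1). \tag{17}$$

Since $\|A^{-1}-I\|_{HS}=O(1)$, we have $e_j=z_j+O_*(1)$ for $j\in N$. Also $h_j=O_*(1)$ for all $j$.

For $M$ as in (8), put $Q^k=\langle z^k,Mz^k\rangle-\kappa_k\operatorname{tr}MC$. Expanding $z^0=z^k/\kappa+\xi_k$ gives

$$Q^k-Q^0=-2\kappa^2\langle z^0-\xi_k,M\xi_k\rangle+(\kappa^2-1)Q^0-\kappa^2\{\langle\xi_k,M\xi_k\rangle-K^{-1}\operatorname{tr}MC\}. \tag{18}$$

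By (8), the last two terms have expected sums of squares $O(V_M/K+m^2/n)$. With (9), this gives $Q=O_*(1+V_M^{1/2})$.

**Step 2: training quantities.** Let $\Gamma=\operatorname{diag}(\Gamma_S,I_N)$. Then

$$G=\Gamma+o_*(1). \tag{19}$$

For a diagonal entry in $N$, apply (18) with $M=D_j$, noting that the family $(\kappa_k)$ is $1+o_*(1)$. For other entries in $N\times N$, use $Rz_l=O_*(1)$. For entries in $S\times N$, use $\langle Cf_j,z_l\rangle=O_*(1)$. For entries in $S\times S$, use $h_j=f_j+o_*(1)$.

For $j\in N$, (17) gives

$$\omega_jg_j=|z_j|^2+\langle z,M_jz\rangle+o_*(\sqrt m),$$

where $M_j$ is the symmetric part of $A^{-1}\Pi_j(I-R\Pi A^{-1})-\Pi_j$. Substitute $A^{-1}=I-R+RA^{-1}R$ and $C=D+R$. Every term of $M_j$ contains a factor $R$, so $\|M_j\|_{HS}=O(1)$. A product of one $R$ with block-diagonal operators has trace zero, and a product containing two factors $R$ has bounded trace. Consequently

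$$\operatorname{tr}M_jC=O(1),\qquad\operatorname{tr}\Pi_jA^{-1}C=\nu_j+O(1), \tag{20}$$

and $\langle z,M_jz\rangle=O_*(1)$.

For $j\in S$, we have $|\langle f_j,C\beta\rangle|\le\sqrt n\tau_jJ_j(f_j)+o(1)=o(1)$. Hence (17) gives $g_j=O_*(1)$ and $\langle h_j,C\Pi e\rangle=O_*(1)$. The latter bound also holds for $j\in N$, because $R\Pi e=O_*(1)$.

Define $x_S^k=g_S^k$. For $j\in N$, define

$$x_j^k=g_j^k-\kappa_k\nu_j/\omega_j,\qquad w_j=x_j^0,\qquad\zeta_{jk}=\langle z^0-\xi_k,\Pi_j\xi_k\rangle/\omega_j .$$

Applying (18) with $M=\Pi_j$, we conclude that

$$x=O_*(1),\qquad w_j=\frac{|z_j^0|^2-\nu_j}{\omega_j}+o_p(1),\qquad\sum_k(x_j^k-w_j+2\zeta_{jk})^2=o_p(1). \tag{21}$$

**Step 3: validation quantities.** We show that

$$\sum_k|v^k/K|^2=O_p(1),\qquad\sum_k(v_j^k/K-\zeta_{jk})^2=o_p(1)\ \ (j\in N),\qquad\bar v=x^0+o_p(1). \tag{22}$$

We have $\sum_k\|\Xi_k\|^2=O_p(m^2/n)$ and $\sum_k|\xi_k|^2=O_p(m)$. By (12) and Step 2,

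$$\sum_k\big(v_j^k/K-\langle h_j^k,\xi_k\rangle\big)^2=O_p(1/K+m^3/n).$$

For $j\in S$, replacing $h_j^k$ by $f_j$ adds $O_p(m^2/n)$, and $\sum_k\langle f_j,\xi_k\rangle^2=O_p(1)$.

For $j\in N$, use (17). The term $z_j^k$ contributes $\kappa\zeta_{jk}$. By independence, the contribution of $\Pi_j(A^{-1}-I)z^k$ has expected sum of squares $O(1/m)$. That of the remainder has sum of squares $o_p(1)$. This proves the first two assertions.

For the third, use the identities

$$K\xi_k=z^k-Ky^k,\qquad K\Xi_k=\Delta^k-K(\Delta^k-\Delta^0),\qquad\sum_ky^k=0,\qquad\sum_k(\Delta^k-\Delta^0)=0. \tag{23}$$

They give

$$\bar v_j=\bar g_j-\sum_k\langle h_j^k-h_j^0,y^k\rangle+\sum_k\langle h_j^k,(\Delta^k-\Delta^0)\Pi e^k\rangle .$$

In the last sum we may subtract $\langle h_j^0,(\Delta^k-\Delta^0)\Pi e^0\rangle$ from each term. The sum is then bounded by $\|h_j\|_*\|e\|_*[\Delta]=o_p(1)$.

For $j\in S$, the middle sum is $O_p(m/\sqrt n)$. For $j\in N$, it is $\omega_j^{-1}\sum_k\langle y^k,My^k\rangle+o_p(1)$, where $M$ is the symmetric part of $\Pi_jA^{-1}$. By (8) and (20),

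$$\sum_k\langle y^k,My^k\rangle=\kappa^2\Big\{\sum_k\langle\xi_k,M\xi_k\rangle-K^{-1}\langle z^0,Mz^0\rangle\Big\}=\kappa\nu_j+o_p(\sqrt m).$$

Thus $\bar v=\bar x+o_p(1)=x^0+o_p(1)$.

**Step 4: limit theorems.** First, $(w_j)_{j\in N}$ converges in law to a vector of independent $N(0,2)$ variables. We use Theorem 1 of Hall (1984). Let $\mathsf H$ be a symmetric degenerate kernel, and put $\mathsf G(a,b)=E\,\mathsf H(Z,a)\mathsf H(Z,b)$. If $(E\mathsf G^2+E\mathsf H^4/n)/(E\mathsf H^2)^2\to0$, then $\sum_{i<i'}\mathsf H(Z_i,Z_{i'})$ is asymptotically normal with variance $n^2E\mathsf H^2/2$.

For fixed $a\ne0$, take $M=\sum_Na_j\Pi_j/\omega_j$ and $\mathsf H=\epsilon\epsilon'\langle\psi(X),M\psi(X')\rangle$. Then

$$E\mathsf H^2=\operatorname{tr}\{(MC)^2\}\to|a|^2,\qquad E\mathsf G^2=\operatorname{tr}\{(MC)^4\}=O(1/m),\qquad E\mathsf H^4=O(m).$$

The diagonal part of $\langle z^0,Mz^0\rangle$ has variance $O(m/n)$. The claim follows from (21) and the Cramér–Wold device.

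Second, for each $j\in N$,

$$\sum_k\zeta_{jk}^2\to_p1,\qquad\max_k|\zeta_{jk}|\to_p0,\qquad\Big\{\sum_k(\zeta_{jk})_-^2\Big\}^{-1}=O_p(1). \tag{24}$$

To prove this, put $U_{kl}=\langle\xi_k,\Pi_j\xi_l\rangle$. By (8), $E|\xi_k|^4\lesssim m^2/K^2$. Conditioning on $\xi_k$ in (9) gives

$$E\zeta_{jk}^4\lesssim K^{-2},\qquad K^3EU_{12}^4\lesssim m^2(1/K+m/n)=o(m^2).$$

The variable $\omega_j^2\sum_k\zeta_{jk}^2=\sum_k\sum_{l,l'\ne k}U_{kl}U_{kl'}$ has mean $\omega_j^2/\kappa$. In its second moment, a term vanishes unless every index occurs at least twice. The remaining terms are of three kinds:

- Terms with at most three distinct indices contribute $O(K^3EU_{12}^4)=o(m^2)$.
- Products of two disjoint squares contribute at most $\omega_j^4$.
- Four-cycles contribute $O(\operatorname{tr}D_j^4)=O(m)$.

This proves the first assertion in (24). The second follows from $\sum_k\zeta_{jk}^4=O_p(1/K)$.

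By Hölder's inequality, $\sum_k|\zeta_{jk}|\ge(\sum_k\zeta_{jk}^2)^{3/2}(\sum_k\zeta_{jk}^4)^{-1/2}$. So $K^{-1/2}\sum_k|\zeta_{jk}|$ is bounded away from zero in probability. Since $E(\sum_k\zeta_{jk})^2\le2$, the same is true of $K^{-1/2}\sum_k(\zeta_{jk})_-$. The Cauchy–Schwarz inequality gives the third assertion.

**Step 5: the cross-validation curve.** Set $t_S=\ell_S$, and $t_j=(n\lambda-\kappa\nu_j)/\omega_j$ for $j\in N$. For $k\ge1$, $u^k$ minimizes $\frac12u'G^ku-u'(x^k-t)$ over $\mathcal U$. Define an auxiliary vector $u^0$ by the same program with $k=0$. The actual full-sample solution $\hat u$ has $t+\mathbf c$ in place of $t$, where

$$\mathbf c_S=0,\qquad c_j=\frac{\nu_j}{(K-1)\omega_j}\asymp\frac{\sqrt m}K\quad(j\in N).$$

Adding the variational inequalities for $u^k$ and $u^0$ gives

$$\lambda_{\min}(G^k)|u^k-u^0|\le|x^k-x^0|+\|G^k-G^0\||u^0|.$$

Hence $[u]\le O_p(1)+o_p(1)|u^0|$, uniformly in $\lambda$.

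Let $F^k=\sum_ju_j^kh_j^k$. By (23), the averages of $(u^k)'H^ku^k$ and $(u^k)'G^ku^k$ differ by $\sum_k\langle F^k,(\Delta^k-\Delta^0)F^k\rangle$ up to sign. As in Step 3, this is at most $\|F\|_*^2[\Delta]$ in absolute value. With (19) and (22), we obtain, uniformly in $\lambda\ge0$,

$$\mathcal C(\lambda)=(u^0)'\Gamma u^0-2(u^0)'x^0-\frac2K\sum_k(u^k-u^0)'v^k+o_p(1)(1+|u^0|^2). \tag{25}$$

Since $0\in\mathcal U$, we have $(u^0)'G^0u^0\le(u^0)'(x^0-t)$. Thus $u^0=O_p(1)$ whenever $t_S$ and the negative parts of $t_N$ are bounded, in particular at $\lambda_0$. The third term of (25) is $O_p([u])$, so comparison with $\lambda_0$ proves

$$u^0(\hat\lambda)=O_p(1). \tag{26}$$

From now on, all remainders are uniform on $\{\lambda:|u^0|\le L\}$, for each fixed $L$. On this set the constraints on $S$ are inactive for all $k$, with probability tending to one. Put $s^k=x^k-t-(G^k-\Gamma)u^k$. The KKT conditions and (19) give

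$$\Gamma_Su_S^k=s_S^k,\qquad u_j^k=(s_j^k)_+\ \ (j\in N),\qquad s=x-t+o_*(1).$$

On $S$, $u_S^k-u_S^0$ equals $\Gamma_S^{-1}(x_S^k-x_S^0)$, which is free of $\lambda$, up to errors with sum of squares $o_p(1)$. On $N$, (21) and (22) show that $s_j^k-s_j^0$, $-2\zeta_{jk}$ and $-2v_j^k/K$ agree up to such errors. Substituting in (25) gives

$$\mathcal C(\lambda)=\mathcal C_0+t_S'\Gamma_S^{-1}t_S+\sum_{j\in N}\{(t_j^2-w_j^2)1(w_j>t_j)+\Theta_j\}+o_p(1), \tag{27}$$

where $\mathcal C_0$ is free of $\lambda$ and

$$\Theta_j=\sum_k\{(s_j^k)_+-(s_j^0)_+\}(s_j^k-s_j^0)\ge0 .$$

By (24), for every fixed $\eta>0$,

$$\Theta_j=4\cdot1(w_j>t_j)+o_p(1)\quad\text{if }|w_j-t_j|\ge\eta. \tag{28}$$

Keeping only the folds with $s_j^k\ge s_j^0$ also gives

$$\Theta_j\ge4\sum_k(\zeta_{jk})_-^2-o_p(1)\quad\text{if }s_j^0\ge0. \tag{29}$$

**Step 6: parts (a) and (b).** The variational inequality for $\hat u$ and the KKT conditions for $u^0$ give

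$$\hat u'G^0\hat u\le\hat u'(x^0-t-\mathbf c)\le\hat u'(x^0-t)\le\hat u'G^0u^0 .$$

By (26), $\hat u(\hat\lambda)=O_p(1)$. Thus $d_S=\mathbf 1+O_p(n^{-1/2})$, and $\|\hat f_j\|=O_p(n^{-1/2})$ for $j\in N$. Part (a) follows from the full-sample expansions in A.3.

The KKT conditions also give

$$\hat u_j=(w_j-t_j-c_j+o_p(1))_+,\qquad j\in N. \tag{30}$$

At $\hat\lambda$, we have $w_j-t_j\le u_j^0+o_p(1)=O_p(1)$. If $K/\sqrt m\to0$, then $c_j\to\infty$, and selection is consistent.

Otherwise, pass to a subsequence on which all $c_j\le c^*<\infty$ and one fixed $i\in N$ has $\nu_i=\nu$. By Step 4, the event

$$w_i\in[c^*+5,c^*+6],\qquad w_j\in[-2,-1]\quad(j\in N\setminus\{i\})$$

has positive limiting probability. We work on this event. Note that $t_i\ge0$ implies $t_j\ge0$ for all $j\in N$.

At $\lambda=\kappa\nu/n$, we have $t_i=0$ and $t_S=o(1)$, so (27) and (28) give $\mathcal C-\mathcal C_0=4-w_i^2+o_p(1)$. If $i\notin\hat S$, then (30) forces $t_i\ge3$ at $\hat\lambda$, and (27) gives $\mathcal C(\hat\lambda)-\mathcal C_0\ge9-w_i^2-o_p(1)$. This contradicts minimality, outside a set of vanishing probability. Part (b) follows.

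**Step 7: part (c).** All $t_j$, $j\in N$, now equal one scalar $t$. Let $\hat t$ be its value at $\hat\lambda$. Along subsequences, use a Skorokhod representation in which $w\to W$, the tight bounds above converge, and the remainders for integer $L$ and $1/\eta$ vanish, all almost surely.

For fixed $t\notin\{W_j\}$, we have $t_S\to0$, and (27) and (28) give $\mathcal C-\mathcal C_0\to\Lambda(t)$. Since $\Lambda$ is right-continuous,

$$\limsup\{\mathcal C(\hat\lambda)-\mathcal C_0\}\le\min\Lambda .$$

If $\hat t\to t\in(-\infty,\infty]$ along a subsequence, then (27), (28) and $\Theta_j\ge0$ give a lower limit of at least $\Lambda(t)$, with $\Lambda(\infty)=0$. By (26), $\hat t$ is bounded below. Thus every limit point of $\hat t$ minimizes $\Lambda$.

Let $W^*=\max_jW_j$. The function $\Lambda$ is lower semicontinuous, diverges at $-\infty$, and vanishes on $[W^*,\infty)$. Any minimizer below $W^*$ lies in $\{0,W_1,\dots,W_q\}$. For each ordering of these points, the values of $\Lambda$ at those below $W^*$ are distinct nonzero polynomials in $W$. So, almost surely, one of two cases occurs.

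*Case 1: $T<W^*$ is the only minimizer.* Then $\hat t\to T$, and $T+c\ne W^*$ almost surely. By (30), selection is eventually correct exactly when $T+c>W^*$.

*Case 2: the minimizers form $[W^*,\infty)$.* Then $T=W^*$ and $\liminf\hat t\ge W^*$. If $c>0$, (30) gives correct selection. If $c=0$, suppose that some $j\in N$ is selected along a subsequence. The vector $\hat s=x^0-t-\mathbf c-(G^0-\Gamma)\hat u$ then has $\hat s_j>0$. Strong convexity gives $|u^0-\hat u|=O(|\mathbf c|)$, so $s_j^0-\hat s_j=c_j(1+o(1))>0$. By (24) and (29), $\liminf\Theta_j>0$. Then (27) gives $\liminf\{\mathcal C(\hat\lambda)-\mathcal C_0\}>0=\min\Lambda$, a contradiction.

This proves the stated limit. For $q=1$, we have $T=W_1$ if $W_1<2$ and $T=0$ if $W_1>2$. The limit is therefore $P\{W_1\le\max(2,c)\}$. ∎
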